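# The optimal Wasserstein ambiguity radius for losses with mixed Pareto tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how small a contorted Wasserstein ball can be if it must contain, with prescribed probability, the common distribution of $n$ independent losses. Above a known threshold, the tail is assumed to be a mixture of Pareto tails with indices at least $\alpha$, where $\alpha$ exceeds the power of contortion $s$. Suitably dominated negative weights are allowed. With $\gamma=s/\alpha$, we prove that the minimax radius has exact order $n^{-1/2}$ for $\gamma<1/2$, $n^{-1/2}\log n$ for $\gamma=1/2$, and
$$n^{-\frac2\pi\arccos\sqrt\gamma}\qquad\text{for }1/2<\gamma<1 .$$
In the last range, the empirical distribution and all peaks-over-threshold fits are slower by a power of $n$ in the worst case. Knowledge of $\alpha$ is not needed. Given the constants of the model class and any lower bound $a>s$ for the indices, a single ball has guaranteed finite-sample coverage and an expected radius of the optimal order for every $\alpha\ge a$.

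**JEL codes.** G22, C14, D81.

**Keywords:** model ambiguity, contorted Wasserstein distance, heavy tails, minimax rate, ambiguity premium.

## 1 Introduction

The theory of optimal insurance, which goes back to Borch (1960) and Arrow (1963), starts from a loss distribution. For catastrophic risks, the most expensive part of this distribution is the part with the fewest observations. Birghila and Pflug (2019) therefore proposed to design the contract against all models in a ball around an estimated baseline. They measured deviations by a *contorted* Wasserstein distance, which stretches large losses by a power $s\ge1$. Robust contracts for related ambiguity sets were derived by Birghila et al. (2023), Boonen and Jiang (2025) and Jiang et al. (2026). Worst-case tails in a contorted ball were found by Birghila et al. (2021).

These results take the baseline and the radius as inputs, and the radius determines what robustness costs. For light tails it can be calibrated by concentration inequalities (Mohajerin Esfahani and Kuhn (2018)). For a tail of order $x^{-\alpha}$ with $\gamma=s/\alpha\in(1/2,1)$, the empirical distribution converges in the contorted distance only at the rate $n^{-(1-\gamma)}$; see del Barrio et al. (1999), Fournier and Guillin (2015) and Bobkov and Ledoux (2019). In the tornado study of Birghila and Pflug, $s=2$ and $1/\alpha=0.45$, so this rate is $n^{-0.1}$.

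The usual remedy is to replace the largest observations by a fitted generalized Pareto tail. Peng (2001) and Johansson (2003) showed that fitting a tail improves the estimation of a heavy-tailed mean under second-order conditions, which prescribe how fast the tail approaches a Pareto tail. The threshold of the fit is hard to choose (Scarrott and MacDonald (2012)). Moreover, the minimax formulation of Birghila and Pflug leads to convex hulls of Pareto-tailed models, and over all such mixtures there is no uniform polynomial speed of approach.

Our objective is to determine how much ambiguity must remain for these mixtures after $n$ observations. We work with a convex class of distributions that are arbitrary below a known threshold and are mixtures of Pareto tails above it. Dominated negative weights are allowed, so that the usual generalized Pareto, Burr and Fréchet models are covered. There are three main results.

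1. If the indices are at least $\alpha>s$ and $\gamma>1/2$, the minimax radius has exact order $n^{-\frac2\pi\arccos\sqrt\gamma}$. It is attained by a linear least squares fit of $O(\log^2n)$ explicit Pareto tails. We also find the exact order for $\gamma\le1/2$ (Theorem 4.1).
2. For one fixed mixture, no peaks-over-threshold model improves on the exponent $1-\gamma$, however its threshold and parameters are chosen (Proposition 3.2). At $\gamma=0.9$ the optimal exponent is more than twice as large.
3. Given the class constants and any lower bound $a>s$ for the indices, one ball is valid for every sample size and has the optimal order for every $\alpha\ge a$, with no logarithmic loss (Theorem 5.1). For comparison, adaptive estimation of the tail index in second-order classes costs a power of $\log\log n$ (Carpentier and Kim (2015)).

Several ideas in the proofs have earlier sources. The link between minimax rates and moduli of continuity is due to Donoho and Liu (1991), and Polyanskiy and Wu (2021) evaluate such moduli for mixtures by complex analysis. Rebafka and Roueff (2015) use projections to estimate the mixing density of exponential mixtures. The closest analytic result is that of Brown and Grabovsky (2024), who found an arcsine exponent for the deterministic extrapolation of completely monotone functions from a bounded interval. Our exponent comes from harmonic measure in the same slit half-plane, after an inversion. The projection formula we use belongs to classical Müntz theory (Borwein and Erdélyi (1995)), and our nodes are of the type introduced by Newman (1964). Sample splitting and sign restrictions are known routes to adaptive confidence sets (Robins and van der Vaart (2006), Dümbgen (2003)).

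Section 2 fixes the notation. Section 3 defines the model class and examines the classical baselines. Section 4 constructs the optimal baseline and proves the minimax theorem. Section 5 gives the data-driven ball and applies it to insurance contracts. Two technical proofs are in the appendix.

## 2 Preliminaries and notations

The losses $X_1,\dots,X_n$ are independent with distribution function $F$ on $[0,\infty)$. We write $\bar F=1-F$, $F_n$ for the empirical distribution function, and $X^F$ for a loss with distribution $F$. The positive constants $c,C$ may change from line to line. They do not depend on $n$, nor on $F$ unless this is indicated.

**Contracts and distortion risk measures.** The set $\mathcal I$ of contracts consists of the absolutely continuous functions $I$ with $I(0)=0$ and $0\le I'\le1$. A concave distortion is a non-decreasing concave function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. It defines the risk measure $\rho^g(Y)=\int_0^\infty g(\mathbb P(Y>y))\,dy$. For $I\in\mathcal I$,
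$$\rho^g(I(X^F))=\int_0^\infty g(\bar F(x))I'(x)\,dx ;\tag{1}$$
see Zhuang et al. (2016), Lemma 2.1.

**Contorted Wasserstein distance.** The following distance is that of Birghila and Pflug (2019), with real powers allowed.

**Definition 2.1.** Let $s\ge1$ and $x_*>0$. Put $\varphi(x)=x$ for $x\le x_*$ and $\varphi(x)=x_*^{1-s}x^s$ otherwise. Then
$$\mathrm{WD}_s(F,G)=\inf_{X\sim F,\,Y\sim G}\mathbb E|\varphi(X)-\varphi(Y)|=\int_0^\infty|F-G|\,d\varphi .$$

The threshold $x_*$ is fixed and known. We choose the monetary unit so that $x_*=1$.

**Extreme value theory.** A distribution has *tail index* $\alpha$ if $\bar F(xy)/\bar F(x)\to y^{-\alpha}$ as $x\to\infty$, for every $y>0$. Its shape parameter is then $1/\alpha$.

**Definition 2.2.** A distribution $G$ is a *peaks-over-threshold (POT) model* for sample size $n$ if there is $u\in[0,\infty]$ such that $n\bar G$ is integer valued on $[0,u)$ and
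$$\bar G(x)=\bar G(u)\big(1+\xi(x-u)/b\big)_+^{-1/\xi},\qquad x\ge u,$$
for some $\xi\in\mathbb R$ and $b>0$, with the exponential tail for $\xi=0$.

This covers the empirical distribution and every generalized Pareto tail attached to an empirical body.

## 3 Problem formulation

Fix constants $K\ge1$ and $\kappa>0$.

**Definition 3.1.** For $a>0$, the class $\mathcal M_a$ consists of the distributions $F$ on $[0,\infty)$ such that
$$\bar F(x)=\int x^{-\lambda}\,d(\mu_+-\mu_-)(\lambda),\qquad x\ge1,\tag{2}$$
where $\mu_\pm$ are non-negative measures on $[a,\infty)$ of mass at most $K$, and
$$\mu_-((-\infty,\lambda+\kappa])\le K\,\mu_+((-\infty,\lambda])\qquad\text{for all }\lambda .\tag{3}$$
The subclass with $\mu_-=0$ is denoted by $\mathcal P_a$. Its elements are called *Pareto mixtures*.

**Remark 3.1.** Both classes are convex. The class $\mathcal P_a$ contains all convex combinations of models with a Pareto tail of index at least $a$ above the threshold, as in Assumption 4.1 of Birghila and Pflug (2019).

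Condition (3) says that negative weights only correct heavier positive components. If $\bar F(x)=\sum_{j\ge0}c_jx^{-\alpha-j\kappa'}$ converges for large $x$, with $c_0>0$ and $\kappa'\ge\kappa$, then $F\in\mathcal M_\alpha$ once $x_*$ is large enough. This includes the heavy-tailed generalized Pareto, Burr, Fréchet and inverse gamma laws. Slowly varying factors also occur. For instance,
$$\bar F^\circ(x)=\frac{x^{-\alpha}}{1+\log x}=\int_\alpha^\infty x^{-\lambda}e^{\alpha-\lambda}\,d\lambda,\qquad x\ge1,\tag{4}$$
defines an element of $\mathcal P_\alpha$.

**Proposition 3.1.** Every $F\in\mathcal M_a$ has the following properties.

1. $\int k\,d\mu_-\le K\int k(\lambda+\kappa)\,d\mu_+(\lambda)$ for every non-increasing $k\ge0$.
2. $\bar F(x)\le Kx^{-a}$ for $x\ge1$, and $\bar F(xy)\le2y^{-a}\bar F(x)$ for $y\ge1$ and $x\ge x_0:=(2K)^{1/\kappa}$.
3. If $\mu_+\ne0$, then $F$ has tail index $\alpha=\min\operatorname{supp}\mu_+$ and belongs to $\mathcal M_\alpha$.

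*Proof.* For part 1, apply (3) to the level sets of $k$ and integrate. With $k(\lambda)=x^{-\lambda}$ and $S_+(x)=\int x^{-\lambda}d\mu_+$ this gives
$$(1-Kx^{-\kappa})S_+(x)\le\bar F(x)\le S_+(x),$$
which implies part 2. The probability measures $x^{-\lambda}d\mu_+(\lambda)/S_+(x)$ converge weakly to the point mass at $\alpha$ as $x\to\infty$. Together with the last display and (3), this proves part 3. □

**Definition 3.2.** An *ambiguity ball* is a pair $(\hat F,\varepsilon)$ of a baseline and a radius, both computed from the data. It is *valid* on a class $\mathcal C$ at level $1-\delta$ if
$$\mathbb P_F\big(\mathrm{WD}_s(\hat F,F)\le\varepsilon\big)\ge1-\delta\qquad\text{for all }F\in\mathcal C .$$

We want to find the order of
$$\inf_{(\hat F,\varepsilon)\text{ valid on }\mathcal C}\ \ \sup_{F\in\mathcal C}\ \mathbb E_F\,\varepsilon\tag{P}$$
for $\mathcal C=\mathcal M_\alpha$ and $\mathcal C=\mathcal P_\alpha$, where $\alpha>s$. Put
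$$\gamma=\frac s\alpha,\qquad\beta(\gamma)=\frac2\pi\arccos\sqrt\gamma,\qquad
r_n(\gamma)=\begin{cases}n^{-1/2},&\gamma<1/2,\\ n^{-1/2}\log n,&\gamma=1/2,\\ n^{-\beta(\gamma)},&1/2<\gamma<1.\end{cases}$$
We first record what the classical baselines achieve. The first part below is well known.

**Proposition 3.2.** Let $\alpha>s$ and $J_n(F)=\int_0^\infty\min\{(\bar F/n)^{1/2},\bar F\}\,d\varphi$.

1. $\mathbb E\,\mathrm{WD}_s(F_n,F)\le2J_n(F)$. On $\mathcal M_\alpha$ we have $J_n(F)\le Cr_n(\gamma)$ if $\gamma\le1/2$, and $J_n(F)\le Cn^{-(1-\gamma)}$ if $\gamma>1/2$.
2. Let $\eta>0$. For all large $n$, every POT model $G$ satisfies $\mathrm{WD}_s(G,F^\circ)\ge n^{-(1-\gamma)-\eta}$.

*Proof.* 1. We have $\mathbb E|F_n-F|\le\min\{(\bar F/n)^{1/2},2\bar F\}$. Insert $\bar F(x)\le Kx^{-\alpha}$ and split the integral at $1$ and $n^{1/\alpha}$.

2\. Suppose that POT models $G=G_n$ violate the bound along a subsequence. Choose $k>1$ with $k(1-\gamma)<1-\gamma+\eta$. We claim that
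$$\bar G/\bar F^\circ\to1\quad\text{uniformly on }[n^{1/\alpha},n^{k/\alpha}].\tag{5}$$
Suppose the ratio differs from one by a fixed amount at a point $x$ of this range. Since $\bar G$ is monotone and $\bar F^\circ$ is regularly varying, $|\bar G-\bar F^\circ|\ge c\bar F^\circ(x)$ on an interval of length $cx$ next to $x$. The distance is then at least $cx^s\bar F^\circ(x)\ge cn^{-k(1-\gamma)}/\log n$, which is impossible. This proves (5).

By (5), $0<\bar G(n^{1/\alpha})<1/n$ for large $n$, so the threshold of $G$ is at most $n^{1/\alpha}$. On the range in (5), the local index $\lambda_G(t)=-\frac d{dt}\log\bar G(e^t)$ therefore satisfies $1/\lambda_G(t)=\xi+b'e^{-t}$ for some $\xi,b'$.

Divide the range of $t$ into five equal intervals. Apply the mean value theorem to $\log(\bar G/\bar F^\circ)(e^t)$ on the first, third and fifth. We obtain $t_1<t_2<t_3$, with gaps of order $\log n$, such that
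$$\lambda_G(t_i)=\alpha+\frac1{1+t_i}+o(1/\log n).$$
The two increments of $1/\lambda_G$ between these points both have exact order $1/\log n$. But their ratio is $(e^{-t_2}-e^{-t_3})/(e^{-t_1}-e^{-t_2})$, which tends to zero. This is a contradiction. □

**Remark 3.2.** For bounded losses, Proposition 4.1(2) of Birghila and Pflug (2019) states a bound of order $1/n$ for $\mathrm{WD}_s(F_n,F)$. The correct order is $n^{-1/2}$ unless $F$ is degenerate, by part 1 and the central limit theorem for $\varphi(X_i)$.

## 4 Alternative models

We now construct a small family of Pareto tails whose linear span approximates the whole class.

**Change of scale.** Fix $\alpha>s$ and put
$$f_F(t)=e^t\bar F(e^{2t/\alpha}),\qquad e_z(t)=e^{-zt},\qquad t\ge0 .$$
A Pareto tail of index $\lambda$ becomes $e_z$ with $z=2\lambda/\alpha-1$, so $\lambda\ge\alpha$ corresponds to $z\ge1$. From now on $\mu_\pm$ are regarded as measures in the variable $z$. With $\sigma=2\gamma-1$,
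$$\int_1^\infty|F-G|\,d\varphi=2\gamma\int_0^\infty|f_F-f_G|\,e^{\sigma t}\,dt .\tag{6}$$
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(0,\infty)$. We also use the transform $\tilde f(\zeta)=\int_0^\infty e^{\zeta t}f(t)\,dt$, for which $\tilde e_z(\zeta)=1/(z-\zeta)$.

**Definition 4.1.** Put
$$q=n^{-1/2},\qquad\ell=\log(1/q),\qquad h=\frac{\pi^2}{2\ell},\qquad m=\lceil3\ell/h\rceil .$$
For $j=1,\dots,m$ let $w_j=(j-\frac12)h$ and $z_j=\cosh w_j$. Let $V$ be the span of $e_{z_1},\dots,e_{z_m}$, let $P$ be the orthogonal projection onto $V$, and let
$$B(\zeta)=\prod_{j=1}^m\frac{z_j-\zeta}{z_j+\zeta}.$$

The Blaschke product $B$ has modulus one on the imaginary axis. Note also that
$$q^{\frac2\pi\arccos\sigma}=n^{-\beta(\gamma)} .$$

**Proposition 4.1.** For all large $n$, with absolute constants, the following hold.

1. $|B(z)|\le Cq\sqrt z$ for $z\ge1$.
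2. If $\zeta=\cosh(w+i\theta)$ with $w\in\mathbb R$ and $0<\theta<\pi/2$, then $q/|B(\zeta)|\le C\theta^{-2}q^{2\theta/\pi}$. If $w=0$, then also $q/B(\zeta)\ge c\,\theta^2q^{2\theta/\pi}$.
3. $0<B(z+r)\le e^{-cr\ell}B(z)$ for $0\le z\le z+r\le1$.
4. $|B'(z_j)|\ge2q/(h\sinh w_j)$.

The proof is in the appendix. The next result converts noise and bias of size $q$ into an error in the contorted distance.

**Proposition 4.2.** Let $0<\sigma<\sigma_1\le1$. Let $\Delta$ be a finite signed measure on $[\sigma_1,\infty)$ and $v$ a random element of $V$. Suppose that
$$\int|B(z)|z^{-1/2}\,d|\Delta|(z)\le Aq,\qquad\mathbb E\langle v,u\rangle^2\le A^2q^2\|u\|^2\quad\text{for all }u\in V .$$
Then, for large $n$, the function $f=v-(\mathrm{Id}-P)\int e_z\,d\Delta(z)$ satisfies
$$\mathbb E\int_0^\infty|f(t)|e^{\sigma t}\,dt\le CA\,q^{\frac2\pi\arccos\sigma}.$$
The constant and the required size of $n$ are uniform on compact sets of pairs $(\sigma,\sigma_1)$.

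*Proof.* Fix $r>0$ with $[\sigma-r,\sigma+r]\subset(0,\sigma_1)$, and let $\zeta=b+iy$ with $|b-\sigma|\le r$.

*Step 1: the bias.* For $z\ge\sigma_1$, the transform of $(\mathrm{Id}-P)e_z$ is
$$\frac{B(z)}{B(\zeta)(z-\zeta)}.$$
This is clear if $z$ is a node. Otherwise this rational function of $\zeta$ vanishes at infinity, has principal part $1/(z-\zeta)$ at $z$, and has its other poles at the $z_j$, all simple. It is thus the transform of $e_z-u$ for some $u\in V$. It vanishes at each $-z_j$, which means that $e_z-u$ is orthogonal to $V$. Hence $u=Pe_z$.

As a function of $y$, $1/(z-\zeta)$ has supremum norm and $L^2$ norm at most $Cz^{-1/2}$. The contribution of $\Delta$ to $B\tilde f$ is therefore at most $CAq$ in both norms.

*Step 2: the noise.* The function $B\tilde v$ is a linear combination of the functions $1/(z_j+\zeta)$. Hence
$$B(\zeta)\tilde v(\zeta)=\int_0^\infty e^{-\zeta t}(Ov)(t)\,dt$$
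for a linear map $O:V\to V$. By Plancherel's theorem on the imaginary axis, $O$ is orthogonal. It follows that $\mathbb E\langle Ov,u\rangle^2\le A^2q^2\|u\|^2$ for all $u\in L^2$, and that $\mathbb E\|Ov\|^2\le mA^2q^2$. Apply the first bound to the real and imaginary parts of $e^{-\zeta t}$, and combine the second with Plancherel's theorem. Together with Step 1 this gives
$$\sup_y\mathbb E|B\tilde f(b+iy)|^2\le CA^2q^2,\qquad\int_{\mathbb R}\mathbb E|B\tilde f(b+iy)|^2dy\le CmA^2q^2 .\tag{7}$$

*Step 3: division by $B$.* Write $\zeta=\cosh(w+i\theta)$ with $0<\theta<\pi/2$. Then $b=\cosh w\cos\theta$ and $|y|\le|\sinh w|$. Thus $\cos\theta\le b/\sqrt{1+y^2}$, and
$$\theta\ge\arccos b+c\min(y^2,1).$$
We use Proposition 4.1(2), with the first bound in (7) for $|y|\le1$ and the second for $|y|>1$. Since $m=O(\ell^2)$, Plancherel's theorem yields
$$\mathbb E\int f^2e^{2bt}dt\le CA^2q^{\frac4\pi\arccos b}\Big(\int_{-1}^1e^{-c\ell y^2}dy+me^{-c\ell}\Big)\le CA^2\ell^{-1/2}q^{\frac4\pi\arccos b}.\tag{8}$$

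*Step 4: localization.* Put $\tau=\ell^{-1/2}$ and $t_0=2\ell/(\pi\sqrt{1-\sigma^2})$. By Taylor's formula,
$$\tfrac{4\ell}\pi\arccos(\sigma\pm\tau)=\tfrac{4\ell}\pi\arccos\sigma\mp2\tau t_0+O(1).$$
Hence (8), applied with $b=\sigma+\tau$ and $b=\sigma-\tau$, gives
$$\mathbb E\int f^2e^{2\sigma t}e^{2\tau|t-t_0|}dt\le CA^2\tau\,q^{\frac4\pi\arccos\sigma}.$$
Since $\int e^{-2\tau|t-t_0|}dt\le1/\tau$, the Cauchy–Schwarz inequality completes the proof. □

**The baseline.** The empirical counterpart of $f_F$ is
$$f_n(t)=e^t\bar F_n(e^{2t/\alpha})\mathbf 1\{t\le\ell\},$$
and we estimate $f_F$ by $Pf_n$. In the original scale this is the following procedure.

> **Algorithm 1: the baseline $\hat F_\alpha$.**
>
> *Data:* the losses, the power $s$ and an index $\alpha\in(s,2s)$.
>
> 1. Put $\lambda_j=\alpha\cosh^2\dfrac{(2j-1)\pi^2}{4\log n}$ for $j=1,\dots,m$.
> 2. Find the real coefficients $a_j$ that minimize
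> $$\int_1^\infty\Big(\bar F_n(x)\mathbf 1\{x\le n^{1/\alpha}\}-\sum_ja_jx^{-\lambda_j}\Big)^2x^{\alpha-1}dx .$$
> 3. Put $S=\bar F_n$ on $[0,1)$ and $S(x)=\sum_ja_jx^{-\lambda_j}$ on $[1,\infty)$.
> 4. Truncate the values of $S$ to $[0,1]$ and take the right-continuous non-increasing rearrangement with respect to $d\varphi$.
>
> *Result:* the survival function of $\hat F_\alpha$.

Truncation and rearrangement are contractions in $L^1(d\varphi)$ and leave $\bar F$ unchanged. Therefore
$$\mathrm{WD}_s(\hat F_\alpha,F)\le\int_0^\infty|S-\bar F|\,d\varphi .\tag{9}$$

For Section 5 we must also control the algorithm when $\alpha$ is too large. Let $s<a\le\alpha<2s$ and $F\in\mathcal M_a$, and fix a representation (2). The measures $\mu_\pm$ then live on $[\sigma_1,\infty)$, where $\sigma_1=2a/\alpha-1\in(\sigma,1]$. We measure the components with index below $\alpha$ by
$$M_\alpha=\frac1q\int_{[\sigma_1,1)}\frac{B(z)}{1+z}\,d\mu_+(z)\ \ge0 .$$
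It is zero if the representation uses only indices $\lambda\ge\alpha$.

This quantity can be estimated. By partial fractions there is a linear combination $\chi$ of $e_1,e_{z_1},\dots,e_{z_m}$ with $\langle e_z,\chi\rangle=B(z)/(1+z)$ for all $z>0$. By Plancherel's theorem, $\|\chi\|^2=1/2$. Define the statistic
$$T_\alpha=|\langle f_n,\chi\rangle|/q .$$

**Proposition 4.3.** Let $s<a<2s$. There is a non-decreasing function $\Lambda:[a,2s)\to[1,\infty)$, depending only on $s,a,K,\kappa$, such that for $F\in\mathcal M_a$, $\alpha\in[a,2s)$ and $n\ge\Lambda(\alpha)$,
$$\mathbb E\,\mathrm{WD}_s(\hat F_\alpha,F)\le\Lambda(\alpha)\,n^{-\beta(s/\alpha)}(1+M_\alpha),\tag{10}$$
$$\mathbb E\,T_\alpha\le\Lambda(\alpha)(1+M_\alpha),\qquad\mathbb E(M_\alpha-6T_\alpha)_+\le\Lambda(\alpha).\tag{11}$$

*Proof.* All constants, $o(1)$ terms and lower bounds on $n$ below are uniform in $F$ and for $\alpha$ in compact subsets of $[a,2s)$. This uniformity gives the function $\Lambda$. Write $M=M_\alpha$ and $T=T_\alpha$.

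*Step 1: negative weights.* Let $k(z)=\mathbf 1\{z<1\}B(z)/(1+z)$. By Proposition 4.1(3), $k$ is non-negative and non-increasing, and $k(z+2\kappa/\alpha)\le e^{-c\ell}k(z)$. Proposition 3.1(1) gives $\int k\,d\mu_-\le qM/2$ for large $n$. Using Proposition 4.1(1) on $[1,\infty)$, we obtain
$$\int|B|z^{-1/2}\,d(\mu_++\mu_-)\le Cq(1+M),\qquad\frac M2-C\le\frac{\langle f_F,\chi\rangle}q\le M+C .\tag{12}$$

*Step 2: an envelope for $f_F$.* Let $D=\int e^{(1-z)\ell}d\mu_+(z)$. Since $0\le f_F\le\int e_z\,d\mu_+$,
$$f_F(t)\le(K+D)e^{-t}\quad(t\le\ell),\qquad f_F(t)\le Dq\,e^{-\sigma_1(t-\ell)}\quad(t\ge\ell).\tag{13}$$
The points $z>1-1/\ell$ contribute at most $eK$ to $D$. For the remaining points write $z=\cos\theta$, so that $\ell^{-1/2}\le\theta\le\arccos\sigma_1<\pi/2$. The function $(1-\cos\theta)/\theta$ increases strictly to $2/\pi$ on $(0,\pi/2]$. Hence $2\theta/\pi-(1-z)\ge c\theta$, and Proposition 4.1(2) gives
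$$e^{(1-z)\ell}\,q/B(z)\le C\ell e^{-c\sqrt\ell}.$$
It follows that $D\le eK+o(1)M$.

*Step 3: the empirical error.* Write $f_n-f_F=Z-f_F\mathbf 1\{t>\ell\}$, where $Z=f_n-\mathbb Ef_n$. For $t\le t'\le\ell$, (13) gives
$$0\le\mathbb E\,Z(t)Z(t')\le n^{-1}e^{t}f_F(t')\le(K+D)q^2e^{-(t'-t)} .$$
Convolution with $e^{-|t|}$ has norm at most $2$ on $L^2$. Using this and the second bound in (13),
$$\mathbb E\langle Z,u\rangle^2\le C(1+M)q^2\|u\|^2,\qquad\|f_F\mathbf 1\{t>\ell\}\|\le(C+o(1)M)\,q .\tag{14}$$

Now $Pf_n-f_F=P(f_n-f_F)-(\mathrm{Id}-P)f_F$. By (12) and (14), Proposition 4.2 applies with $\Delta=\mu_+-\mu_-$ and $A=C(1+M)$. The interval $[0,1)$ contributes at most $q$ to the expectation of (9). With the change of variable in (6), this proves (10).

Finally let $Y=|\langle Z,\chi\rangle|/q$, so that $\mathbb EY^2\le C(1+M)$. For large $n$, (12) and (14) give
$$M/3-C-Y\le T\le C(1+M)+Y .$$
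The right-hand inequality proves the first part of (11). The left-hand one gives
$$M-6T\le C+6Y-(1+M)\le C+\frac{9Y^2}{1+M},$$
which proves the second part. □

**Theorem 4.1.** Let $1\le s<\alpha$ and $\gamma=s/\alpha$. There are constants $c,C>0$, depending only on $s,\alpha,K,\kappa$, such that the following hold for all large $n$.

1. With $\hat F=F_n$ for $\gamma\le1/2$ and $\hat F=\hat F_\alpha$ for $\gamma>1/2$,
$$\sup_{F\in\mathcal M_\alpha}\mathbb E_F\,\mathrm{WD}_s(\hat F,F)\le Cr_n(\gamma).$$
2. For every estimator $\hat F$,
$$\sup_{F\in\mathcal P_\alpha}\mathbb P_F\big(\mathrm{WD}_s(\hat F,F)\ge c\,r_n(\gamma)\big)\ge\tfrac14 .$$

Consequently, for fixed $\delta\in(0,1/4)$, the value of (P) has exact order $r_n(\gamma)$, both for $\mathcal M_\alpha$ and for $\mathcal P_\alpha$.

*Proof.* Part 1 follows from Proposition 3.2(1), and from (10) with $a=\alpha$ and $M_\alpha=0$.

For part 2, consider a family of finite sums $f=\sum_ic_ie_{y_i}$ with $y_i\ge1$ and $\sum_ic_i=0$. Let $\mu_f$ be the measure with masses $c_i$ at the points $y_i$. Suppose that one non-negative measure $\nu$ on $[1,\infty)$, of mass at most $1/2$, satisfies $\nu+\mu_f\ge0$ for all members of the family. Complete $\nu+\mu_f$ to a probability measure by an atom at $z=1$. This defines a distribution $G_f\in\mathcal P_\alpha$ on $[1,\infty)$.

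Under $G_f$, the variable $\frac\alpha2\log X$ has density at least $e^{-2t}$, and $f$ enters this density through the term $e^{-t}(f-f')$. For two members with difference $f=f_1-f_2$, the chi-square divergence and the distance therefore satisfy
$$\chi^2(G_{f_1},G_{f_2})\le\|f-f'\|^2,\qquad\mathrm{WD}_s(G_{f_1},G_{f_2})=2\gamma\int|f|e^{\sigma t}dt .\tag{15}$$
If $\|f-f'\|^2\le q^2/2$, the laws of the two samples have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Under one of the two laws, every estimator then errs by at least half the distance in (15) with probability at least $1/4$.

*Case 1: $\gamma<1/2$.* Take the pair $0$ and $f=q(e_1-e_2)$. Then $\|f-f'\|^2=q^2/4$ and $\tilde f(\sigma)\ge cq$.

*Case 2: $\gamma>1/2$.* Take the pair $0$ and $f=\sum_jc_je_{z_j}$, where
$$\tilde f(\zeta)=\frac q{B(\zeta)(z_1+\zeta)(z_2+\zeta)}=\sum_{j=1}^m\frac{c_j}{z_j-\zeta}.$$
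The expansion exists because the factors $z_1+\zeta$ and $z_2+\zeta$ cancel. The function is $O(\zeta^{-2})$ at infinity, so $f(0)=\sum_jc_j=0$. By Proposition 4.1(4),
$$\sum_j|c_j|\le\sum_j\frac q{|B'(z_j)|z_j^2}\le\sum_j\frac{h\sinh w_j}{2\cosh^2w_j}\le h\sum_je^{-w_j}\le1 .$$
We may thus take for $\nu$ the negative part of $\mu_f$.

The transform of $f-f'$ is $(1+\zeta)\tilde f(\zeta)$. Its modulus at $\zeta=iy$ is at most $q/\sqrt{1+y^2}$, so $\|f-f'\|^2\le q^2/2$. By Proposition 4.1(2),
$$\int|f|e^{\sigma t}dt\ge\tilde f(\sigma)\ge\frac{cq}{B(\sigma)}\ge c\,n^{-\beta(\gamma)} .$$

*Case 3: $\gamma=1/2$.* Here we combine a number of perturbations of order $\log n$. The construction is in the appendix.

It remains to treat (P). By part 1 and Markov's inequality, the radius $Cr_n/\delta$ is valid. By part 2, every valid ball has $\sup_F\mathbb P_F(\varepsilon\ge cr_n)\ge1/4-\delta$. □

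The inequality $(1-\cos\theta)/\theta<2/\pi$, taken at $\theta=\arccos\sigma$, shows that $\beta(\gamma)>1-\gamma$ for all $\gamma\in(1/2,1)$. Table 1 gives some values.

**Table 1:** Exponent of the radius for Pareto mixtures.

| $\gamma=s/\alpha$ | 0.6 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|
| Empirical or best POT baseline, $1-\gamma$ | 0.400 | 0.250 | 0.100 | 0.010 |
| Optimal baseline, $\beta(\gamma)$ | 0.436 | 0.333 | 0.205 | 0.064 |

**Remark 4.1.** A polynomial gain remains when (2) holds only approximately. Let $\gamma>1/2$, and suppose that $|\bar F(x)-\bar G(x)|\le Kx^{-\alpha(1+\tau)}$ for $x\ge1$, with $G\in\mathcal M_\alpha$ and a known $\tau>0$. Put $u=n^{1/(\alpha(1+2\tau))}$ and $k=nu^{-\alpha}$. Use $\bar F_n$ below $u$. Above $u$, apply the least squares fit to $x\mapsto u^\alpha\bar F_n(ux)$, with $k$ in place of $n$, and undo the scaling.

After this scaling, the mixing measure of $G$ still has total variation at most $2K$. With $q=k^{-1/2}$, the remainder contributes at most $Kqe^{-t}$ to the function being estimated, and (14) holds with $M=0$. Proposition 4.2 bounds the expected error above $u$ by $Cu^{s-\alpha}k^{-\beta(\gamma)}$. Below $u$ it is at most $Cu^{s-\alpha}k^{-1/2}$. The expected distance is therefore at most
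$$C\,n^{-\frac{1-\gamma+2\tau\beta(\gamma)}{1+2\tau}},$$
and this exponent exceeds $1-\gamma$. We do not claim that it is optimal for the enlarged class.

## 5 Data-driven radius and ambiguity premium

In practice the tail index is unknown. Some lower bound $a>s$ is indispensable, for the reason found by Bahadur and Savage (1956): a Pareto component with weight $n^{-2}$ and index close to $s$ is almost never observed, yet it can move $F$ arbitrarily far. The next theorem shows that the choice of this bound does not affect the order of the radius.

**Theorem 5.1.** Let $1\le s<a$ and $\delta\in(0,1)$. There is an ambiguity ball $(\hat F,\varepsilon)$, computed from the data and from $s,a,K,\kappa,\delta$ only, with the following properties for every $n\ge2$.

1. It is valid on $\mathcal M_a$ at level $1-\delta$.
2. For every $\alpha\ge a$ there is a constant $C$, independent of $n$, such that
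$$\sup_{F\in\mathcal M_\alpha}\mathbb E_F\,\varepsilon\le C\,r_n(s/\alpha).$$

By Theorem 4.1, for $\delta<1/4$ no valid ball has a smaller order, even if $\alpha$ is known.

*Proof.* We construct two balls, each valid on $\mathcal M_a$ at level $1-\delta/2$, and select the one with the smaller radius.

*First ball.* Put
$$\hat J=n^{-1/2}\Big(1+\int_0^\infty\bar F_n^{1/2}\,d\varphi\Big).$$
Jensen's inequality and the bound $\bar F_n^{1/2}\le\sqrt n\,\bar F_n$ give $\mathbb E\hat J\le n^{-1/2}+J_n(F)$.

Represent the sample by independent uniform variables $U_i$, so that $X_i>x$ if and only if $U_i<\bar F(x)$. If $n\bar F_n(x)=k<n$, then $\bar F(x)$ is at most the order statistic $U_{(k+1)}$. For $L\ge2$ and $1\le k<n/L$, Chernoff's bound gives
$$\mathbb P(U_{(k+1)}>Lk/n)\le e^{-Lk/8}.$$
Hence, for a large $L$ depending only on $\delta$, with probability at least $1-\delta/4$,
$$\bar F(x)\le L\max\{\bar F_n(x),1/n\}\qquad\text{for all }x .$$

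On this event, the part of $J_n(F)$ below the sample maximum $X_{(n)}$ is at most $\sqrt L\,\hat J$. By Proposition 3.1(2), applied at $\max(X_{(n)},x_0)$, the remaining part is at most
$$CL\,\big(1+\varphi(X_{(n)})\big)/n\le CL\hat J .$$
By Markov's inequality, $\mathrm{WD}_s(F_n,F)\le8J_n(F)/\delta$ with probability at least $1-\delta/4$. So the ball with baseline $F_n$ and radius $\varepsilon_1=C_1\hat J$ is valid for a suitable $C_1=C_1(s,a,K,\kappa,\delta)$.

By Proposition 3.2(1), this proves part 2 for $\alpha\ge2s$. It also shows that $\mathbb E\varepsilon_1$ is bounded on $\mathcal M_a$. It remains to treat $\alpha<2s$ and large $n$.

*Second ball.* Take two disjoint subsamples of size $n'=\lfloor n/2\rfloor$. All quantities from Section 4 now refer to sample size $n'$. If $a\ge2s$ or $\log n'<\Lambda(a)$, set $\varepsilon_2=\infty$. Otherwise let $\Gamma$ consist of the points $b=a+j/\log n'$, $j=0,1,\dots$, with $b<2s$ and $\Lambda(b)\le\log n'$. Proposition 4.3 applies at every $b\in\Gamma$.

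Let $T_b'$ and $T_b''$ be the statistic $T_b$ on the two subsamples, and put $Q(b)=\Lambda(b)^3(n')^{-\beta(s/b)}$. Choose $\hat b\in\Gamma$ to minimize $Q(b)(1+T_b')$. Compute the baseline $\hat F_{\hat b}$ from the second subsample, and set
$$\varepsilon_2=\frac{24}{\delta^2}\,\frac{Q(\hat b)}{\Lambda(\hat b)}\,(1+T''_{\hat b}).$$

To prove validity, condition on the first subsample and write $b=\hat b$. By (10), (11) and Markov's inequality, each of
$$\mathrm{WD}_s(\hat F_b,F)\le\frac4\delta\Lambda(b)(n')^{-\beta(s/b)}(1+M_b),\qquad M_b\le6T_b''+\frac{4\Lambda(b)}\delta$$
fails with probability at most $\delta/4$. Together they give $\mathrm{WD}_s(\hat F_b,F)\le\varepsilon_2$.

To bound the radius, let $F\in\mathcal M_\alpha$ with $a\le\alpha<2s$, and use a representation with indices at least $\alpha$. Then $M_b=0$ for $b\le\alpha$. For large $n$, $\Gamma$ contains a point $b^*$ with $\alpha-1/\log n'<b^*\le\alpha$. By (11), the conditional expectation of $\varepsilon_2$ given the first subsample is at most $48\delta^{-2}Q(\hat b)(1+M_{\hat b})$. By the choice of $\hat b$,
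$$Q(\hat b)(1+M_{\hat b})\le6Q(b^*)(1+T'_{b^*})+\sum_{b\in\Gamma,\ b>\alpha}Q(b)(M_b-6T'_b)_+ .$$
Taking expectations and using (11) again,
$$\mathbb E\varepsilon_2\le C(n')^{-\beta(s/b^*)}+C\sum_{b\in\Gamma,\ b>\alpha}\Lambda(b)^4(n')^{-\beta(s/b)} .$$

On $[a,2s]$, the derivative of $b\mapsto\beta(s/b)$ lies between two positive constants. The first term is therefore $O(n^{-\beta(s/\alpha)})$. For $b\le(\alpha+2s)/2$, the factor $\Lambda(b)$ is bounded and the powers of $n'$ decrease geometrically along $\Gamma$, so these terms sum to $O(n^{-\beta(s/\alpha)})$. Each of the remaining $O(\log n)$ terms is at most $C(\log n)^4n^{-\beta(s/\alpha)-c}$. This proves part 2. □

The theorem bounds the surcharge for ambiguity, for all contracts at once.

**Proposition 5.1.**

1. Let $(\hat F,\varepsilon)$ be the ball of Theorem 5.1, and let $F\in\mathcal M_a$ have tail index $\alpha$. Let $g$ be a concave distortion with $g(y)\le Cy^p$, where either $p=1$, or $0<p<1$ and $s>1+(1-p)\alpha$. Then $\mathbb E\varepsilon=O(r_n(s/\alpha))$ and, with probability at least $1-\delta$,
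$$0\le\sup_{G:\,\mathrm{WD}_s(G,\hat F)\le\varepsilon}\rho^g(I(X^G))-\rho^g(I(X^F))\le C_F\,\varepsilon\qquad\text{for all }I\in\mathcal I,$$
where $C_F$ depends only on $F$, $g$ and $s$.
2. Let $\alpha>1$, $\alpha\ne2$ and $\delta<1/2$. If a statistic $U$ satisfies $\mathbb P_F(U\ge\mathbb EX^F)\ge1-\delta$ on $\mathcal P_\alpha$, then for large $n$
$$\sup_{F\in\mathcal P_\alpha}\mathbb E_F(U-\mathbb EX^F)_+\ge c\,r_n(1/\alpha).$$

*Proof.* 1. The bound on $\mathbb E\varepsilon$ follows from Proposition 3.1(3) and Theorem 5.1. By concavity, $|g(y')-g(y)|\le|y'-y|\,g(y)/y$ for $y>0$. Since $\bar F(x)=x^{-\alpha+o(1)}$, the assumption on $p$ implies that $g(\bar F)/(\bar F\varphi')$ is bounded. By (1), the difference of the two risk values is at most a constant times $\mathrm{WD}_s(G,F)$. If the ball contains $F$, this distance is at most $2\varepsilon$, and $F$ is among the competitors in the supremum.

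2\. Take $s=1$ in Case 1 or Case 2 of Theorem 4.1. The mean of $G_f$ exceeds that of $G_0$ by $2\gamma\tilde f(\sigma)\ge cr_n$. The laws of the samples have total variation distance at most $1/2$. Hence, under $G_0$, the statistic $U$ is at least the mean of $G_f$ with probability at least $1/2-\delta$. □

The case $p=1$ includes the pure premium and the average value-at-risk. For the pure premium and $\alpha\ne2$, part 2 shows that the order obtained with $s=1$ cannot be improved by any other form of ambiguity set.

Part 1 also applies to the retained loss, because $x-I(x)$ belongs to $\mathcal I$. Fix any premium rule and budget, and solve the robust contract problem over the ball. With probability at least $1-\delta$, the optimal value is an upper bound for the true risk of the chosen contract, premium included. On the same event, it exceeds the best value attainable with knowledge of $F$ by at most $C_F\varepsilon$.

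## 6 Conclusion

For tails that are mixtures of Pareto tails above a known threshold, we have determined the exact order of the smallest valid contorted Wasserstein radius. When $1/2<s/\alpha<1$, the exponent is $\frac2\pi\arccos\sqrt{s/\alpha}$. Empirical and peaks-over-threshold baselines miss this exponent, while a linear fit of prescribed Pareto tails attains it. Given a lower bound $a>s$ for the indices, the same order is attained with finite-sample coverage and without knowing the tail index.

The results concern orders of magnitude for independent, identically distributed losses. We have not optimized the constants, and we make no claim about the sample size at which the gain appears in practice.

## Appendix

*Proof of Proposition 4.1.* Define $w_j=(j-\frac12)h$ for all integers $j$. For $0\le\theta\le\pi/2$ let
$$\psi_\theta(v)=-\log\Big|\tanh\frac{v+i\theta}2\Big|=\frac12\log\frac{\cosh v+\cos\theta}{\cosh v-\cos\theta}.$$
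The identity $\frac{\cosh w_j-\cosh\omega}{\cosh w_j+\cosh\omega}=\tanh\frac{w_j+\omega}2\tanh\frac{w_j-\omega}2$ gives
$$-\log|B(\cosh(w+i\theta))|=\sum_{j=1-m}^m\psi_\theta(w-w_j).\tag{16}$$
The function $\psi_\theta$ is non-negative, even and non-increasing in $|v|$. It is bounded by $\psi_0(v)=\log\coth(|v|/2)$, which is convex on $(0,\infty)$.

The formula $\int_{\mathbb R}(\cosh v+\cos\theta)^{-1}dv=2\theta/\sin\theta$, used at $\theta$ and at $\pi-\theta$, shows that $\frac d{d\theta}\int_{\mathbb R}\psi_\theta=-\pi$. Since $\psi_{\pi/2}=0$,
$$\frac1h\int_{\mathbb R}\psi_\theta(v)\,dv=\frac\pi h\Big(\frac\pi2-\theta\Big)=\ell\Big(1-\frac{2\theta}\pi\Big).\tag{17}$$
Let $\Sigma$ be the sum in (16) extended to all integers $j$. If $|w|\le2\ell$, the added terms have $|w-w_j|\ge\ell$, so their total is at most $C\ell e^{-\ell}\le1$.

1\. Let $z=\cosh w$, where $w\ge0$ is not a node. Pair the nodes on the two sides of $w$. By convexity and the trapezoidal bound for convex functions,
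$$\Sigma\ge2\sum_{k\ge0}\psi_0\big((k+\tfrac12)h\big)\ge\frac2h\int_{h/2}^\infty\psi_0+\psi_0(h/2)=\ell-\frac2h\int_0^{h/2}\big(\psi_0(v)-\psi_0(h/2)\big)dv .$$
Since $\tanh$ is concave on $[0,\infty)$, the last integrand is at most $\log(h/(2v))$. Thus $\Sigma\ge\ell-1$, and $|B(z)|\le e^2q$ for $w\le2\ell$. For $w>2\ell$ we have $|B(z)|\le1\le q\sqrt{2z}$.

2\. The sum $\Sigma$ differs from (17) by at most the total variation of $\psi_\theta$, which is
$$2\psi_\theta(0)=\log\cot^2(\theta/2)\le\log(4/\theta^2).$$
The sum in (16) is always at most $\Sigma$, and it is at least $\Sigma-1$ for $w=0$. Both claims follow.

3\. On $[0,1]$ all factors of $B$ are positive, and
$$-(\log B)'(z)=\sum_{j=1}^m\frac{2z_j}{z_j^2-z^2}\ge\sum_{j=1}^m\frac2{z_j}\ge c\ell .$$

4\. In the product underlying (16), the factor that vanishes at $w_j$ has derivative of modulus $1/2$. Hence
$$|B'(z_j)|\sinh w_j\ge\tfrac12\exp\Big(-2\sum_{k\ge1}\psi_0(kh)\Big).$$
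By the midpoint bound for convex functions,
$$2\sum_{k\ge1}\psi_0(kh)\le\frac2h\int_{h/2}^\infty\psi_0\le\ell-\psi_0(h/2)\le\ell-\log(4/h).$$
This proves the claim. □

*Proof of Theorem 4.1, Case 3.* Here $\sigma=0$. Let $d\ge3$ be odd and put $y=e^{-t/d}$. The function
$$H(x)=\frac{\sin(d\arcsin x)}{d\,x}$$
is a polynomial, since its numerator is a Chebyshev polynomial up to sign. We have $H(0)=1$ and $|H(x)|\le\min\{1,1/(d|x|)\}$ on $[-1,1]$. Bernstein's inequality and direct differentiation give $|H'(x)|\le C\min\{d,1/|x|\}$ for $|x|\le2/3$.

For integers $k\in[d,2d]$ let $y_k=d/(d+k)\in[1/3,1/2]$, and define
$$W_k(y)=\Big(\frac y{y_k}\Big)^d\Big(\frac{1-y}{1-y_k}\Big)^k,\qquad b_k(t)=W_k(y)\,H(y-y_k)^2 .$$
The function $b_k$ is a polynomial in $y$ divisible by $y^d$, and hence a linear combination of functions $e_z$ with $z\ge1$. Its coefficients sum to $b_k(0)=0$. Their absolute values sum to at most $C^d$, because each factor has this property.

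On $[0,1]$, $W_k$ attains its maximum $1$ at $y_k$. The maximum of $W_k(y)/(y(1-y))$ is attained in $[1/4,1/2]$. Therefore $W_k\le Cy(1-y)$ and $|W_k'|\le Cd$. Since $dy/dt=-y/d$,
$$|b_k(t)|+|b_k'(t)|\le\frac{Cy}{1+d^2(y-y_k)^2}.\tag{18}$$
In particular, $b_k\ge1/2$ on an interval $E_k$ of fixed length around $t=-d\log y_k$.

We have $|y_k-y_{k'}|\ge|k-k'|/(9d)$. Keep only those $k$ that are multiples of a sufficiently large fixed integer. By (18), the intervals $E_k$ are then disjoint, and $\sum_{k'\ne k}|b_{k'}|\le1/4$ on $E_k$. The number $N$ of retained indices has order $d$. Also by (18), the function $\sum_k(|b_k|+|b_k'|)$ is at most $C$ and has integral at most $CN$.

Choose $d$ of order $\log n$, with a constant so small that $qNC^d\le1/2$. For a small constant $c_0\in(0,1)$ put
$$f_\omega=c_0q\sum_k\omega_kb_k,\qquad\omega\in\{0,1\}^N .$$
The absolute values of the coefficients of all the $qb_k$ form a measure $\nu$ as required for (15). Thus
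$$n\,\chi^2(G_{f_\omega},G_{f_{\omega'}})\le Cc_0^2N,\qquad\mathrm{WD}_s(G_{f_\omega},G_{f_{\omega'}})\ge c\,c_0\,q\sum_k|\omega_k-\omega_k'| .$$

By the Varshamov–Gilbert lemma, for $N\ge8$ there are at least $2^{N/8}$ vectors $\omega$ that differ pairwise in at least $N/8$ coordinates. By Fano's inequality, every test between the corresponding distributions has maximal error probability at least
$$1-\frac{Cc_0^2N+\log2}{(N/8)\log2};$$
see Tsybakov (2009), Chapter 2, for both results. This is at least $1/4$ for small $c_0$ and large $n$. The distributions are separated by at least $c\,c_0qN/8$, which has order $n^{-1/2}\log n$. □
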